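# Lexicographic Termination Proofs Without Expected Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost-sure (a.s.) termination of probabilistic programs with demonic nondeterminism. The generalized lexicographic ranking supermartingales (GLexRSMs) of Chatterjee, Goharshady, Novotný, Zárevúcky and Žikelić require every step to decrease some component in expectation. Later work relaxed their non-negativity conditions but kept this requirement. We remove it.

First, we introduce lexicographic variant supermartingales, in which progress only has to occur with a suitably bounded-below probability. We prove that they are sound and that they include all GLexRSMs.

Second, we prove a converse for *counter programs*. These have finite control and constant integer updates, optionally perturbed by independent centred noise of finite variance, and they stop when a variable becomes negative. Such a program terminates a.s. from all initial valuations if and only if it has a *linear* certificate of polynomial size. We deduce that this termination problem is NP-complete. For general linear programs with such noise and a given linear invariant, a fragment of the rule that covers linear GLexRSMs can be synthesized in polynomial time.

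## 1 Introduction

A probabilistic program (PP) terminates *almost surely* if it stops with probability 1, whatever its input and however its nondeterminism is resolved. Automated proofs of this property usually search for a certificate, such as a ranking supermartingale [9]. Lexicographic certificates [1] combine several functions, which often allows each of them to be linear and hence to be found by linear programming.

Chatterjee et al. [11] introduced *generalized lexicographic ranking supermartingales* (GLexRSMs). A GLexRSM map consists of functions $\eta_1,\dots,\eta_n$ on states and a level $\mathsf{lev}(\tau)$ for each transition $\tau$. Suppose that $\tau$ leads from a reachable state $s$ to a random state $s'$. For every $k\le\mathsf{lev}(\tau)$ it is required that:

1. *P-RANK:* $\mathbb E[\eta_k(s')]\le\eta_k(s)-\mathbb I(k=\mathsf{lev}(\tau))$;
2. *P-NNEG:* $\eta_k(s)\ge0$;
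3. *EXP-NNEG:* $\mathbb E[\eta_k(s')\cdot\mathbb I(s'\notin S_k)]\ge0$.

Here $\mathbb I$ denotes an indicator, and $S_k$ is the set of states that enable a transition of level at least $k$. The main theorem of [11] says that these conditions, formulated for arbitrary stochastic processes, imply a.s. termination. Subsequent work [19, 20] weakened conditions 2 and 3. The programs in Figure 1 show that condition 1 is an obstacle of its own.

```
(a)                            (b)
l0: while y >= 0 do            while x >= 0 and y >= 0 and z >= 0 do one of
      x := y;                    t1: z := z+1; if prob(2/3) then (x,y) := (x+1,y-1)
l1:   while x >= 0 do                                       else (x,y) := (x-1,y+1)
        x := x + Norm(0,1)       t2: z := z+1; if prob(1/3) then (x,y) := (x+1,y-1)
      od;                                                   else (x,y) := (x-1,y+1)
      y := y + Norm(0,1)         t3: if prob(1/2) then z := z+1 else z := z-1
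    od                         od
```

**Fig. 1.** Two a.s. terminating programs. Program (b) has one location, at which the scheduler chooses among three transitions $\tau_1,\tau_2,\tau_3$.

Program (a) consists of two nested random walks, neither of which has any drift. Program (b) needs a second kind of argument. The sum $x+y$ is conserved, so a long enough streak of decrements of $x$ stops the program. Hence $\tau_1$ and $\tau_2$ are a.s. used only finitely often. After their last use, $z$ is a symmetric random walk. Program (b) has no GLexRSM map, linear or not, of any dimension (Example 1).

*Contribution: Lexicographic Variant Supermartingales.* We pair each component $\eta_k$ with a vector-valued *variant* whose size is controlled by $\eta_k$. A transition of level $k$ need not decrease anything in expectation. It only needs a chance of decreasing either $\eta_k$ or its variant. We call the resulting certificates *LexVSMs*. We prove them sound for general stochastic processes (Theorem 1) and for programs (Theorem 2). Every GLexRSM is a LexVSM with the same components and no variants (Proposition 1).

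*Contribution: Algorithms and Completeness for Linear LexVSMs.* The following results assume that the coordinates of each sample are independent and have finite variance.

1. For linear programs with a given linear invariant, the existence of a linear certificate without variants is decidable in polynomial time (Theorem 3). On these programs the algorithm subsumes both algorithms of [11], and it also handles Figure 1(a).
2. For counter programs, linear certificates of polynomial size are *complete* for a.s. termination from all initial valuations (Theorem 4). Counter programs include probabilistic vector addition systems with states and demonic nondeterminism (VASS MDPs), with any number of counters and any control graph.
3. This termination problem is NP-complete, both for counter programs and for VASS MDPs (Theorem 5).

The completeness proved in [11] is of a different kind: there, an algorithm finds a linear certificate if one exists. Item 2 says that one exists whenever the program terminates a.s. Its main ingredient is a duality between linear variants and finite end components (Lemma 2).

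*Related work.* Takisaka et al. [20] introduced fixable and lazy lexicographic ranking supermartingales, and showed that EXP-NNEG is redundant for linear certificates of linear programs with well-behaved distributions. We borrow two of their devices: discarding the value of a component that has become inactive, and waiving a condition when an exit is likely. Takisaka, Qing and Zhang [19] extend lazy certificates to polynomial templates and $\omega$-regular properties by taking fractional powers. Our square root is an instance of that device, and the estimate behind it is in the style of Lamperti [15].

Progress with positive probability comes from non-lexicographic rules. McIver et al. [17] require a supermartingale to drop with positive probability; see also [13]. Majumdar and Sathiyanarayana [16] pair one supermartingale with one variant that is bounded on its sublevel sets. Their rule is relatively complete for discrete programs, using general arithmetical certificates. Our rule stacks such pairs, and the gain is that *linear* functions then suffice for counter programs. For the rules of [16, 17], linear functions already fail on Figure 1(b) (Example 3).

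Qualitative termination has been studied for one counter with nondeterminism [5] and for several counters without it [7]. The works [2, 3, 6] study the asymptotic running time of VASS MDPs. We know of no published completeness theorem for linear certificates in this model, nor of an earlier NP upper bound for its a.s. termination.

Our completeness proof adapts several known techniques:

- the zero-cycle decomposition of Kosaraju and Sullivan [14];
- the induction on an opponent's choices used for multi-dimensional energy games [10], where lexicographic linear orders also play a role [12];
- the alternation of gaining and repairing phases from beyond-worst-case synthesis [8].

The hardness reduction is adapted from [10].

*Paper organization.* Sections 2 and 3 treat stochastic processes. Sections 4 and 5 transfer the rule to programs. Section 6 contains the algorithm and the completeness theorem. Its three lemmas are proved in the Appendix.

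## 2 Mathematical Preliminaries

We write $\mathbf x[i]$ for the $i$-th entry of a vector, $|\mathbf x|$ for its $\ell_1$-norm and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. For $\mathbf u,\mathbf u'\in\mathbb R^m$, we write $\mathbf u'\prec\mathbf u$ if there is an $i$ such that $\mathbf u'[i]\le\mathbf u[i]-1$ and $\mathbf u'[j]\le\mathbf u[j]$ for all $j<i$. For $m=0$ this relation is empty. Throughout, $\sqrt a$ stands for $\sqrt{\max(a,0)}$.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $(\mathcal F_t)_{t\ge0}$. We use two classical facts [22, Sections 11.7 and 12.15].

- A non-negative supermartingale converges a.s. to a finite limit.
- (Lévy's Borel–Cantelli lemma.) Let $A_t\in\mathcal F_t$ for all $t$. Then a.s., infinitely many $A_t$ occur if and only if $\sum_t\mathbb P[A_{t+1}\mid\mathcal F_t]=\infty$.

We also use *Tucker's theorem* [21]: for every real matrix $M$ there are vectors $\mathbf a,\mathbf f$ with
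$$M\mathbf a\le\mathbf 0,\qquad \mathbf f\ge\mathbf 0,\qquad \mathbf f^{\top}M=\mathbf 0,\qquad \mathbf f-M\mathbf a\ge\mathbf 1 .$$
Since $\mathbf f^\top M\mathbf a=0$, we have $\mathbf f[i]>0$ exactly when $(M\mathbf a)[i]=0$. A feasible rational linear system has a solution of polynomial bit-size [18, Chapter 10]. So for rational $M$ we may clear denominators and take $\mathbf a,\mathbf f$ integral and of polynomial bit-size.

## 3 Lexicographic Variant Supermartingales

Let $T$ be a stopping time. A *level process* for $T$ is an adapted process $\lambda_t\in\{0,\dots,n\}$ with $\{\lambda_t=0\}=\{T\le t\}$. A *modulus* is a non-increasing function $\rho:[0,\infty)\to(0,1]$.

**Definition 1 (Lexicographic Variant Supermartingale).** Let $m\ge0$. A *LexVSM* for $T$ consists of a level process, a modulus $\rho$, and adapted processes $X^k_t\in\mathbb R$ and $\mathbf U^k_t\in\mathbb R^m$ for $1\le k\le n$. For all $t$ and $k$, the following must hold a.s.

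1. *BOUND.* On $\{\lambda_t\ge k\}$, we have $X^k_t\ge0$ and $\mathbf U^k_t\in[0,1/\rho(X^k_t)]^m$.
2. *NINC.* At each point of $\{\lambda_t\ge k\}$,
$$\mathbb E\Big[\sqrt{X^k_{t+1}}\cdot\mathbb I(\lambda_{t+1}\ge k)\,\Big|\,\mathcal F_t\Big]\le\sqrt{X^k_t}\qquad\text{or}\qquad\mathbb P[\lambda_{t+1}<k\mid\mathcal F_t]\ge\rho(0).$$
3. *STABLE.* On $\{\lambda_t>k,\ \lambda_{t+1}\ge k\}$, we have $\mathbf U^k_{t+1}\le\mathbf U^k_t$.
4. *PROG.* On $\{\lambda_t=k\}$,
$$\mathbb P\big[\lambda_{t+1}<k\ \text{ or }\ X^k_{t+1}\le X^k_t-\rho(X^k_t)\ \text{ or }\ \mathbf U^k_{t+1}\prec\mathbf U^k_t\ \big|\ \mathcal F_t\big]\ge\rho(X^k_t).$$

We call $(X^k,\mathbf U^k)$ the $k$-th *row* and $\mathbf U^k$ its *variant*. A step of level $k$ may leave $X^k$ unchanged and increase $\mathbf U^k$ in expectation. By Jensen's inequality, the first alternative of NINC follows from the same inequality without square roots. The roots allow certificates to stay linear when the noise is unbounded.

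In this notation, a GLexRSM for $T$ [11, Definition 1] consists of a level process and adapted processes $X^k_t$. On $\{\lambda_t\ge k\}$ they satisfy
$$X^k_t\ge0,\qquad\mathbb E[X^k_{t+1}\mid\mathcal F_t]\le X^k_t-\mathbb I(\lambda_t=k),\qquad\mathbb E[X^k_{t+1}\,\mathbb I(\lambda_{t+1}<k)\mid\mathcal F_t]\ge0,$$
where the conditional expectations are assumed to exist.

**Proposition 1.** *Every GLexRSM is a LexVSM with $m=0$ and $\rho(x)=1/(2+2x)$.*

*Proof.* BOUND and STABLE are immediate. Put $Z=X^k_{t+1}\,\mathbb I(\lambda_{t+1}\ge k)\ge0$. Subtracting the third inequality from the second gives
$$\mathbb E[Z\mid\mathcal F_t]\le X^k_t-\mathbb I(\lambda_t=k)\quad\text{on }\{\lambda_t\ge k\}.\tag{1}$$
NINC follows by Jensen's inequality.

Let $\pi=\mathbb P[Z\le X^k_t-\frac12\mid\mathcal F_t]$. On $\{\lambda_t=k\}$ we have
$$1\le\mathbb E[X^k_t-Z\mid\mathcal F_t]\le\tfrac12+\pi X^k_t,$$
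so $\pi\ge\rho(X^k_t)$. Since $\rho\le\frac12$, the event $\{Z\le X^k_t-\frac12\}$ is contained in the event of PROG. ∎

The next theorem therefore contains Theorem 1 of [11].

**Theorem 1.** *If a stopping time $T$ admits a LexVSM, then $\mathbb P[T<\infty]=1$.*

As in [1, 11], we consider the least level that occurs infinitely often. Those proofs then bound the expected number of steps at this level, which here can be infinite. We show instead that $X^k$ converges. This confines the variant to a box, and a long streak of progress would push it out of that box.

*Proof.* Fix $k\ge1$ and drop the superscript $k$. Let $B$ be the event that $\lambda_t\ge k$ for all large $t$ and $\lambda_t=k$ infinitely often. The event $\{T=\infty\}$ is the union of these events over $k$, so it suffices to show that $\mathbb P[B]=0$.

*Step 1: convergence.* Let $W_t=\{\mathbb P[\lambda_{t+1}<k\mid\mathcal F_t]\ge\rho(0)\}$. By Lévy's lemma, a.s. on $B$ only finitely many $W_t$ occur. For $s,M\in\mathbb N$ and $t\ge s$, put
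$$Y_t=\sqrt{X_t}\cdot\mathbb I\big(X_s\le M,\ \ \lambda_r\ge k\text{ for }s\le r\le t,\ \ W_r\text{ fails for }s\le r<t\big).$$
Then $Y_s\le\sqrt M$, and $(Y_t)_{t\ge s}$ is a non-negative supermartingale by NINC. So it converges a.s. At almost every point of $B$ there are $s,M$ for which $Y_t=\sqrt{X_t}$ and $X_t\ge0$ for all $t\ge s$. Hence $X_t$ has a finite limit a.s. on $B$.

Call step $t$ *$M$-calm* if
$$\lambda_t,\lambda_{t+1}\ge k,\qquad X_t,X_{t+1}\le M,\qquad X_{t+1}>X_t-\rho(M).$$
Let $B_M$ be the part of $B$ on which all sufficiently late steps are $M$-calm. By convergence, the sets $B_M$ with $M\in\mathbb N$ cover $B$ up to a null set. We fix $M$ and show that $\mathbb P[B_M]=0$.

*Step 2: streaks.* Put $q=\rho(M)$, $R=\lfloor1/q\rfloor+1$ and $N=R^m$. Call $t$ a *trial* if $\lambda_t=k$ and $X_t\le M$. A trial *succeeds* if the event in PROG occurs. Let $t_1,t_2,\dots$ be the successive trials. These are stopping times, with $t_i=\infty$ if there are fewer than $i$ trials.

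Let $A_i$ be the event that $t_i=\infty$ or trial $t_i$ succeeds. Then $A_i\in\mathcal F_{t_{i+1}}$, and PROG gives $\mathbb P[A_i\mid\mathcal F_{t_i}]\ge q$. Thus each block $C_j=A_{jN+1}\cap\dots\cap A_{jN+N}$ has conditional probability at least $q^N$ given $\mathcal F_{t_{jN+1}}$, and this $\sigma$-algebra contains all earlier blocks. The probability that $h$ given consecutive blocks all fail is at most $(1-q^N)^h$. So a.s. infinitely many $C_j$ occur.

On $B_M$ there are infinitely many trials. Hence, a.s. on $B_M$, streaks of $N$ consecutive successful trials occur arbitrarily late.

*Step 3: contradiction.* On $B_M$ and for large $t$, BOUND shows that
$$c_t=\sum_{i=1}^m\lfloor\mathbf U_t[i]\rfloor\,R^{m-i}\in\{0,\dots,N-1\}.$$
A calm step that is not a trial has $\lambda_t>k$, so $c_{t+1}\le c_t$ by STABLE.

In a calm successful trial, the first two alternatives of PROG are excluded, because $\lambda_{t+1}\ge k$ and $\rho(X_t)\ge\rho(M)$. So $\mathbf U_{t+1}\prec\mathbf U_t$, which gives $c_{t+1}\le c_t-1$.

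A late streak would therefore lower $c_t$ by at least $N$, which is impossible. Hence $\mathbb P[B_M]=0$. ∎

*Remark 1 (Comparison to [20]).* After fixing and shifting, an $(\varepsilon,\gamma)$-fixable certificate of [20] is a non-negative process with the following property. Each component $k\le\lambda_t$ either satisfies the ranking inequality, or is positive and jumps to $0$ with conditional probability at least $\gamma$.

Any such process yields a LexVSM with $2n$ rows and $m=0$. Insert before each component the indicator that it is positive. Move the level to the first indicator whose component is in the second case, if there is one. An active indicator cannot increase, since a component with value $0$ is in the first case. The indicator at the current level drops by 1 with probability at least $\gamma$. The other active rows are handled as in Proposition 1.

## 4 Program-Specific Preliminaries

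We use probabilistic control flow graphs (pCFGs) as in [11], and additionally allow simultaneous updates. A pCFG has a finite set $L$ of locations, an initial location, $d$ real variables and a finite set $\Delta$ of transitions. A transition $\tau$ has:

- a source $\ell_\tau$ and a Borel guard $G(\tau)\subseteq\mathbb R^d$;
- a non-empty bounded interval $R_\tau$ of nondeterministic values;
- a random vector $\boldsymbol\xi_\tau$ with a fixed distribution;
- finitely many *outcomes* $o$, with positive probabilities $p_o$ summing to 1, targets $\ell_o$ and Borel updates $F_o$.

Outcomes of different transitions are regarded as distinct.

A *state* is a pair $s=(\ell,\mathbf x)$. Transition $\tau$ is *enabled* in $s$ if $\ell=\ell_\tau$ and $\mathbf x\in G(\tau)$. In each step a *scheduler* picks an enabled $\tau$ and a value $r\in R_\tau$. Schedulers are measurable, and may randomize and depend on the history. An outcome $o$ and a sample of $\boldsymbol\xi_\tau$ are then drawn, independently of each other and of the past. The next state is $s'=(\ell_o,F_o(\mathbf x,r,\boldsymbol\xi_\tau))$.

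The program stops when no transition is enabled, so we omit the terminal self-loops of [11]. It *terminates a.s.* if it stops with probability 1 for every scheduler and every initial valuation. A state is *reachable* if it arises from an initial state by finitely many steps whose samples lie in the supports of their distributions. An *invariant* is a set of states containing all reachable ones. It is *linear* if it is a rational polyhedron at each location.

A *linear PP (LinPP)* has rational data, guards given as finite unions of polyhedra (strict inequalities are allowed), and updates
$$F_o(\mathbf x,r,\boldsymbol\xi_\tau)=A_o\mathbf x+r\,\mathbf b_o+\mathbf v_o+\boldsymbol\xi_\tau .$$
The coordinates of $\boldsymbol\xi_\tau$ must be *independent, centred and of finite variance*. A rational mean can be absorbed into $\mathbf v_o$. Let $N(\tau)$ be the set of variables in which $\boldsymbol\xi_\tau$ is not a.s. zero. This set is all that our algorithms need to know about the noise. Given $s$ and $r$, we write $s_o=(\ell_o,F_o(\mathbf x,r,\mathbf 0))$ for the noise-free successor.

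A *counter program* is a LinPP in which every guard is $\mathbf x\ge\mathbf 0$ and every update has the form $\mathbf x+\mathbf v_o+\boldsymbol\xi_\tau$, with $\mathbf v_o\in\mathbb Z^d$ written in binary. The VASS MDPs of [6], under demonic nondeterminism, are counter programs without noise. We assume that every location of a counter program can be reached from the initial one in the control graph, since the others can be deleted.

## 5 LexVSMs for Probabilistic Programs

Given a level map $\mathsf{lev}:\Delta\to\{1,\dots,n\}$, let $S_k$ again be the set of states that enable a transition of level at least $k$.

**Definition 2 (LexVSM Map).** A *LexVSM map* consists of a level map, a modulus $\rho$, and Borel functions $\eta_k$ and $\mathbf u_k$ from states to $\mathbb R$ and $\mathbb R^m$, respectively. For every reachable $s$, every $\tau$ enabled in $s$, every $r\in R_\tau$ and every $k\le\mathsf{lev}(\tau)$, we require:

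1. $\eta_k(s)\ge0$ and $\mathbf u_k(s)\in[0,1/\rho(\eta_k(s))]^m$;
2. $\mathbb E[\sqrt{\eta_k(s')}\;\mathbb I(s'\in S_k)]\le\sqrt{\eta_k(s)}$ or $\mathbb P[s'\notin S_k]\ge\rho(0)$;
3. if $k<\mathsf{lev}(\tau)$, then $\mathbf u_k(s')\le\mathbf u_k(s)$ a.s. on $\{s'\in S_k\}$;
4. if $k=\mathsf{lev}(\tau)$, then
$$\mathbb P\big[s'\notin S_k\ \text{ or }\ \eta_k(s')\le\eta_k(s)-\rho(\eta_k(s))\ \text{ or }\ \mathbf u_k(s')\prec\mathbf u_k(s)\big]\ge\rho(\eta_k(s)).$$

A function on states is *linear* if it is affine at each location. The map is linear if all $\eta_k$ and $\mathbf u_k$ are.

**Theorem 2 (Soundness of LexVSM maps).** *A pCFG that admits a LexVSM map terminates a.s. Every GLexRSM map is a LexVSM map with $m=0$.*

*Proof.* Fix a scheduler and an initial state. Let $T$ be the termination time, and let $s_t$ be the state at time $\min(t,T)$. Let $\mathcal F_t$ be generated by the history up to $s_t$, *together with* the choice $(\tau_t,r_t)$ made in $s_t$. Put $\lambda_t=\mathsf{lev}(\tau_t)$ for $t<T$ and $\lambda_t=0$ otherwise. Put $X^k_t=\eta_k(s_t)$ and $\mathbf U^k_t=\mathbf u_k(s_t)$.

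The state $s_t$ is a.s. reachable. On $\{t<T\}$, the conditional law of $s_{t+1}$ given $\mathcal F_t$ is the law of $s'$ for $(s_t,\tau_t,r_t)$. Moreover, $\{\lambda_{t+1}\ge k\}\subseteq\{s_{t+1}\in S_k\}$. So the four conditions of Definition 2 imply those of Definition 1, and Theorem 1 applies.

For the second claim, repeat the proof of Proposition 1 with $Z=\eta_k(s')\,\mathbb I(s'\in S_k)$. This variable is a.s. non-negative by P-NNEG. ∎

*Example 1.* The inclusion is strict. Suppose that Figure 1(b) had a GLexRSM map, and let $k=\mathsf{lev}(\tau_3)$. Then $S_k$ is the set of all non-terminal states. Under the scheduler that always picks $\tau_3$, summing inequality (1) over time gives $\mathbb E[T]\le\eta_k(s_0)$ for each non-terminal $s_0$. But the symmetric random walk needs infinite expected time to become negative. Example 3 gives a linear LexVSM map for this program.

## 6 Algorithms and Completeness for Linear Probabilistic Programs

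### 6.1 General Linear Programs

Fix a LinPP and a linear invariant $I$. We first replace Definition 2 by conditions in linear arithmetic. For a transition $\tau$, let $s$ range over the states of $I$ that enable $\tau$, let $r$ range over $R_\tau$, and let $o$ range over the outcomes of $\tau$.

**Definition 3 (Linear Certificate).** Let $P\subseteq D\subseteq\Delta$. A pair $(\eta,\mathbf u)$ of linear functions is a *row for $D$ that ranks $P$* if every $\tau\in D$ satisfies the following.

- **(L1)** $\eta(s)\ge0$ and $\mathbf u(s)\in[0,\eta(s)]^m$ for all $s$.
- **(L2)** $\sum_op_o\,\eta(s_o)\le\eta(s)$ for all $s,r$.
- **(L3)** No $\mathbf u(\ell_o,\cdot)$ depends on a variable in $N(\tau)$. If $\tau\notin P$, then $\mathbf u(s_o)=\mathbf u(s)$ for all $s,r,o$.
- **(L4)** If $\tau\in P$, then at least one of these holds:
  - (a) $\sum_op_o\,\eta(s_o)\le\eta(s)-1$ for all $s,r$;
  - (b) for some $o$, we have $\eta(s_o)\le\eta(s)-1$ for all $s,r$;
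  - (c) for some $o$, the function $\eta(\ell_o,\cdot)$ depends on a variable in $N(\tau)$;
  - (d) for some $o$ and $i$, and all $s,r$, the vectors $\mathbf u(s_o)$ and $\mathbf u(s)$ agree before entry $i$, and $\mathbf u(s_o)[i]\le\mathbf u(s)[i]-1$.

A *linear certificate* is a partition of $\Delta$ into non-empty sets $P_1,\dots,P_n$, together with a row $(\eta_k,\mathbf u_k)$ for $P_k\cup\dots\cup P_n$ that ranks $P_k$, for each $k$. It is *variant-free* if $m=0$.

Variants of different lengths can be padded with zeros. A rational certificate can be checked in polynomial time: this takes inspecting coefficients and testing polynomially many affine inequalities over polyhedra. The following lemma is proved in Appendix A.

**Lemma 1.** *Given a linear certificate, there is a constant $c\ge0$ such that the functions $\eta_k+c$ and $\mathbf u_k$ form a linear LexVSM map.*

**Theorem 3.** *There is a polynomial-time algorithm that, given a LinPP and a linear invariant $I$, decides whether a variant-free linear certificate exists and computes one if so. It succeeds whenever some linear map satisfies P-RANK and P-NNEG on $I$.*

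*Proof.* We use the greedy scheme of [4, 1, 11]. Start with $D=\Delta$. While $D\ne\emptyset$, search for a $\tau\in D$ and a variant-free row for $D$ that ranks $\{\tau\}$, and remove $\tau$ from $D$. Reject if the search fails.

For the search, treat the coefficients of $\eta$ as unknowns. Discard the empty polyhedra and close the others. Farkas' lemma then turns (L1), (L2), (a) and each instance of (b) into linear constraints. Conditions (L1) and (L2) are invariant under positive scaling, so in (c) we may require a chosen coefficient to be at least $1$, or to be at most $-1$. The search thus solves polynomially many linear programs of polynomial size.

If $D$ becomes empty, the rows found form a certificate. Conversely, suppose that a variant-free certificate exists and $D\neq\emptyset$. Take the least $k$ with $D\cap P_k\ne\emptyset$. Then $\eta_k$ is a row for $D$ that ranks any member of $D\cap P_k$, so the search does not fail.

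Finally, P-NNEG gives (L1), and P-RANK gives (L2) and (a). ∎

Both algorithms of [11] return linear maps that satisfy P-RANK and P-NNEG. So Theorem 3 subsumes them on LinPPs. The second algorithm of [11] also admits noise of infinite variance, which this section does not cover.

*Example 2.* In Figure 1(a), take the invariant $y\ge0$ at $\ell_1$. The row $\eta_1=y$ ranks the exit from the inner loop by (c). The row $\eta_2$, equal to 1 at $\ell_0$ and to 0 at $\ell_1$, ranks the entry by (a). The row $\eta_3=x$ ranks the inner transition by (c). So the algorithm proves a.s. termination.

### 6.2 Completeness for Counter Programs

From now on, the invariant is the set of all states.

**Theorem 4 (Completeness).** *For a counter program, the following are equivalent.*

1. *It terminates a.s., for every scheduler and every initial valuation.*
2. *It has a linear certificate with at most $|\Delta|$ rows and of bit-size polynomial in the size of the program.*
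3. *It has a linear LexVSM map.*

The difficult case arises when a positive combination of some variables is conserved. The scheduler must then keep these variables in a finite region forever. We begin by characterizing the transitions that it can keep using.

*End components and gauges.* Let $J$ be a set of variables. A *system* over $J$ is a finite set of transitions, each with a source and finitely many outcomes. Each outcome $o$ has a target and a vector $\mathbf v_o\in\mathbb Z^J$. There are no guards, probabilities or noise. A set $D\subseteq\Delta$ gives a system $D|_J$ by restricting its vectors to $J$.

*Configurations* are elements of $L\times\mathbb Z^J$. A pair $(\tau,\mathbf y)$ contributes an edge $(\ell_\tau,\mathbf y)\to(\ell_o,\mathbf y+\mathbf v_o)$ for each outcome $o$ of $\tau$. For a set $C$ of pairs, put $V(C)=\{(\ell_\tau,\mathbf y):(\tau,\mathbf y)\in C\}$. We call $C$ an *end component (EC)* if it is finite and non-empty, all its edges end in $V(C)$, and they make $V(C)$ strongly connected.

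Translates of ECs are ECs. So is the union of two ECs that share a configuration. A transition is *reversible* if it occurs in some EC. For $J=\emptyset$, we identify configurations with locations and ECs with sets of transitions.

Let $\mathbf u:L\times\mathbb R^J\to\mathbb R^m$ be linear with integer coefficients. For an outcome $o$ of $\tau$, consider the difference $\mathbf u(\ell_o,\mathbf y+\mathbf v_o)-\mathbf u(\ell_\tau,\mathbf y)$.

- The outcome is *neutral* if the difference is zero for all $\mathbf y$.
- It is *descending* if there is an $i$ such that, for all $\mathbf y$, the entries before $i$ are zero and entry $i$ is at most $-1$.

A transition is neutral if *all* its outcomes are neutral, and descending if *some* outcome is descending. We call $\mathbf u$ a *gauge* if every transition is neutral or descending.

**Lemma 2 (Duality).** *Every system has a gauge of polynomial bit-size for which the reversible transitions are neutral and all other transitions are descending.*

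The next lemma gives the matching criterion for non-termination. Write $\bar{\mathbf v}_\tau=\sum_op_o\mathbf v_o$ for the mean update of $\tau$.

**Lemma 3.** *In a counter program, let $E$ be an EC of $\Delta|_\emptyset$ and let $J$ be a set of variables. Suppose that every $\tau\in E$ is reversible in $E|_J$ and has $N(\tau)\cap J=\emptyset$. Suppose also that there are numbers $f_\tau>0$, $\tau\in E$, such that*
$$\sum_{\tau\in E:\ \ell_\tau=\ell}f_\tau=\sum_{\tau\in E}f_\tau\sum_{o\text{ of }\tau:\ \ell_o=\ell}p_o\qquad\text{for all }\ell\in V(E),\tag{2}$$
*and such that $\boldsymbol\mu=\sum_{\tau\in E}f_\tau\bar{\mathbf v}_\tau$ is zero on $J$ and positive outside $J$. Then, for some scheduler and some integer initial valuation, the program runs forever with positive probability.*

The two lemmas are proved in Appendices B and C.

*Proof of Theorem 4.* Lemma 1 shows that 2 implies 3, and Theorem 2 shows that 3 implies 1.

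Assume 1. We show that every non-empty $D\subseteq\Delta$ has a row of polynomial bit-size that ranks a non-empty subset of $D$. Starting from $\Delta$ and repeatedly removing the ranked transitions then gives 2.

*Case A: some transition is not reversible in $D|_\emptyset$.* Lemma 2 gives a gauge $\mathbf u$ that depends only on the location. Add a constant to make it non-negative, and let $\eta$ be a constant upper bound on its entries. This row ranks the descending transitions by (d).

If Case A fails, let $E$ be an inclusion-maximal EC of $D|_\emptyset$. Any transition of $D$ with its source or one of its targets in $V(E)$ lies in an EC that shares a location with $E$. By maximality it belongs to $E$. Therefore a row for $E$, set to zero outside $V(E)$, is a row for $D$.

Apply Tucker's theorem to the following inequalities in $\mathbf w\in\mathbb R^d$ and $z\in\mathbb R^{V(E)}$:
$$\mathbf w\cdot\bar{\mathbf v}_\tau+\sum_op_o\,z(\ell_o)-z(\ell_\tau)\le0\quad(\tau\in E),\qquad\qquad-\mathbf w[i]\le0\quad(1\le i\le d).\tag{3}$$
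We obtain an integer solution $(\mathbf w,z)$ of polynomial bit-size, and multipliers $f_\tau\ge0$ and $\boldsymbol\mu[i]\ge0$ with these properties:

- they satisfy (2) and $\boldsymbol\mu=\sum_\tau f_\tau\bar{\mathbf v}_\tau$;
- $f_\tau>0$ exactly when the inequality of $\tau$ is tight;
- $\boldsymbol\mu[i]>0$ exactly when $\mathbf w[i]=0$.

Adding a constant to $z$ does not affect (3), so assume that $z\ge1$. Put
$$\eta(\ell,\mathbf x)=\mathbf w\cdot\mathbf x+z(\ell),\qquad J=\{i:\mathbf w[i]>0\}.$$
With $m=0$, the function $\eta$ satisfies (L1) and (L2) on $E$.

*Case B: some $\tau\in E$ can change $\eta$.* That is, either $N(\tau)$ meets $J$, or one of the integers $\mathbf w\cdot\mathbf v_o+z(\ell_o)-z(\ell_\tau)$ is non-zero. In the first situation, $\eta$ ranks $\{\tau\}$ by (c). In the second, these integers have non-positive mean by (3), so one of them is at most $-1$. Then $\eta$ ranks $\{\tau\}$ by (b).

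If Case B fails, every outcome in $E$ preserves $\eta$, and no transition of $E$ adds noise to $J$. In particular, $f_\tau>0$ for all $\tau\in E$.

*Case C: some transition is not reversible in $E|_J$.* Let $\mathbf u$ be the gauge from Lemma 2, viewed as a function of the variables in $J$. Let $\kappa\ge1$ bound the absolute values of its coefficients, including the constant terms. We have $z\ge1$, and $\mathbf w[i]\ge1$ for $i\in J$. So for $\mathbf x\ge\mathbf 0$, every entry of $\mathbf u$ lies in $[-\kappa\eta,\kappa\eta]$. Since $\eta$ is preserved, the pair
$$(2\kappa\eta,\ \ \mathbf u+\kappa\eta\mathbf 1)$$
is a row for $E$. It ranks the descending transitions by (d).

If Case C also fails, all hypotheses of Lemma 3 hold. This contradicts 1. ∎

Since Lemma 3 supplies an integer valuation, Theorem 4 also holds when only integer initial valuations are considered.

**Theorem 5.** *Deciding whether a counter program terminates a.s. from all initial valuations is NP-complete. It is NP-hard already with one location, no noise, and updates in $\{-1,0,1\}^d$.*

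*Proof.* For membership, guess the certificate of Theorem 4 and check it.

For hardness, take a 3-CNF formula. Introduce a variable $x_a$ for each literal $a$, and a transition for each clause. This transition picks a literal $a$ of the clause uniformly at random, decrements $x_a$ and increments $x_{\neg a}$.

Suppose that some assignment satisfies the formula. Let $\eta$ be the sum of all variables, and let $u$ be the sum of the $x_a$ over the true literals $a$. The row $(\eta,u)$ ranks every transition by (d), so the program terminates a.s.

Suppose that the formula is unsatisfiable, and start from $\mathbf 1$. Then $x_a+x_{\neg a}=2$ at all times. In each step, the scheduler takes an assignment that makes every literal $a$ with $x_a=0$ true. It then picks a clause that this assignment falsifies. Every literal $a$ of that clause has $x_a\ge1$, so no variable becomes negative. The program never stops. ∎

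Hence, unless P = NP, no sound polynomial-time prover is complete for counter programs.

*Example 3.* In Figure 1(b), the row $(x+y,\ x)$ ranks $\tau_1$ and $\tau_2$ by (d). The row $(z,0)$ then ranks $\tau_3$ by (b).

Both the variant and the second row are needed. Suppose that $w_1x+w_2y+w_3z+w_0$ is non-negative on the guard and does not increase in expectation under any transition. Then $w_3\ge0$ and $\pm(w_1-w_2)/3+w_3\le0$. So $w_3=0$ and $w_1=w_2$, and no transition changes this function. Moreover, a linear variant that is bounded on its sublevel sets cannot depend on $z$, so $\tau_3$ cannot decrease that variant.

## 7 Conclusion

We extended the soundness theorem for GLexRSMs to certificates that need no expected decrease. For counter programs with independent noise of finite variance, the linear form of the rule captures a.s. termination from all initial valuations exactly, and this problem is NP-complete. We leave open whether completeness survives when continuous noise is correlated across variables.

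# Appendix

## A Proof of Lemma 1

*Claim.* If $Z$ is centred and has finite variance, then $\mathbb E\sqrt{a+Z}\le\sqrt a$ for all sufficiently large $a$.

To prove the claim, we may assume that $\mathbb E[Z^2]>0$. Let $g(y)=1+y/2-\sqrt{1+y}$. For $y\ge-2$ we have $g(y)\ge0$. For $y<-2$ we have $g(y)=1+y/2\ge-y^2/4$. Also $g(y)/y^2\to1/8$ as $y\to0$.

Thus $a^2g(Z/a)$ is bounded below by the integrable variable $-Z^2/4$, and it tends to $Z^2/8$ as $a\to\infty$. By Fatou's lemma, $\mathbb E[g(Z/a)]>0$ for all large $a$. The claim follows from the identity $\mathbb E\sqrt{a+Z}=\sqrt a\,(1-\mathbb E[g(Z/a)])$.

*Choice of constants.* Give level $k$ to the transitions in $P_k$. Conditionally on outcome $o$ of $\tau$, we have
$$\eta_k(s')=\eta_k(s_o)+Z_{k,o},$$
where $Z_{k,o}$ is the linear part of $\eta_k(\ell_o,\cdot)$ applied to $\boldsymbol\xi_\tau$. These finitely many variables are centred, have finite variance, and do not depend on $s$ or $r$. Choose $c\ge0$ so that the claim holds for each of them whenever $a\ge c$.

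Next choose $q,\delta\in(0,1]$ such that, for all $k$ and $o$:

- $p_o\,\mathbb P[Z_{k,o}\le0]\ge q$;
- $p_o\,\mathbb P[Z_{k,o}\le-\delta]\ge q$, unless $Z_{k,o}$ is a.s. zero.

Put $\rho(x)=q\delta/(2+2x)$. Fix $s,\tau,r,k$ as in Definition 2, and write $a=\eta_k(s)$ and $a_o=\eta_k(s_o)$.

*Conditions 1 and 3.* These follow from (L1) and (L3), since $1/\rho(a+c)\ge a$.

*Condition 2.* Suppose that $a_o<0$ for some $o$. Then $\eta_k(s')<0$ with probability at least $q\ge\rho(0)$. The state $s'$ is a.s. reachable and so lies in $I$. By (L1), $\eta_k(s')<0$ then implies $s'\notin S_k$. So the second alternative holds.

Otherwise all $a_o$ are non-negative. The claim, concavity and (L2) give
$$\mathbb E\sqrt{\eta_k(s')+c}\ \le\ \sum_op_o\sqrt{a_o+c}\ \le\ \sqrt{a+c},$$
which implies the first alternative.

*Condition 4.* Let $\tau\in P_k$. In cases (a) and (b), some outcome has $a_o\le a-1$, so $\eta_k$ drops by at least 1 with probability at least $q$. In case (d), we have $\mathbf u_k(s')\prec\mathbf u_k(s)$ with probability at least $p_o\ge q$.

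In case (c), the variable $Z_{k,o}$ has positive variance, because the coordinates of the noise are independent. If $a_o\le a+\delta/2$, then $\eta_k$ drops by at least $\delta/2$ with probability at least $q$. If $a_o>a+\delta/2$, then (L2) gives another outcome $o'$ with $a_{o'}\le a-p_o\delta/2$. So $\eta_k$ drops by at least $q\delta/2$ with probability at least $q$.

Since $\rho\le q\delta/2$, condition 4 holds in every case. ∎

## B Proof of Lemma 2

The *inverse* of an outcome $o$ of $\tau$ is a single-outcome transition from $\ell_o$ to $\ell_\tau$ with vector $-\mathbf v_o$. A single-outcome transition and its inverse are both reversible in any system that contains the two.

*Step 1: reversible transitions are neutral for every gauge.* Let $C$ be an EC. Consider the configurations of $V(C)$ at which the gauge is lexicographically least. A pair of $C$ at such a configuration cannot use a descending transition. So it uses a neutral one, and all its successors are again least. By strong connectivity, the gauge is constant on $V(C)$. Hence every transition that occurs in $C$ is neutral.

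*Step 2: the lemma holds if every transition has one outcome.* View the transitions as edges of a graph on $L$. Starting from the empty vector, we append entries to $\mathbf u$ and delete edges. We maintain that the deleted edges are descending and the remaining ones are neutral. There are two operations.

- Suppose that a remaining edge joins two different strongly connected components (SCCs) of the remaining graph. Number the SCCs so that every such edge leads to a smaller number. Append this number to $\mathbf u$ and delete these edges.
- Otherwise, for each SCC that has an edge, apply Tucker's theorem to the inequalities $\mathbf a\cdot\mathbf v_o+b(\ell_o)-b(\ell_\tau)\le0$ of its edges. Suppose that for some SCC the resulting integer solution makes an inequality strict. Append the entry that equals $\mathbf a\cdot\mathbf y+b(\ell)$ on this SCC and 0 elsewhere. Delete the edges of this SCC whose inequality is strict.

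Each operation deletes an edge and appends an entry of polynomial bit-size.

When neither operation applies, Tucker's theorem gives positive integer multiplicities for the edges of each SCC. They are balanced at each location, and their total vector is zero. An Euler tour of this multigraph lifts to a closed walk in $L\times\mathbb Z^J$. The pairs used by the walk form an EC. So all remaining edges are reversible. The deleted edges are not reversible, by Step 1.

*Step 3: every system $\mathcal A$ has a gauge for which all irreversible transitions are descending.* We use induction on the number of transitions with more than one outcome. Step 2 is the base case. Let $\sigma$ be a transition with outcomes $o_1,\dots,o_h$, where $h\ge2$.

*Suppose that $\sigma$ is reversible.* Form $\mathcal A'$ by replacing $\sigma$ with $2h$ single-outcome transitions, namely the $o_i$ and their inverses. Let $\mathbf u$ be the gauge that induction gives for $\mathcal A'$. The new transitions are neutral by Step 1. So $\mathbf u$ is a gauge for $\mathcal A$.

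It remains to show that any $\tau\ne\sigma$ of $\mathcal A$ that is reversible in $\mathcal A'$ is reversible in $\mathcal A$. Take an EC of $\mathcal A'$ in which $\tau$ occurs. Each of its pairs that uses a new transition contributes one edge, with endpoints $(\ell_\sigma,\mathbf y)$ and $(\ell_{o_i},\mathbf y+\mathbf v_{o_i})$ for some $\mathbf y$ and $i$. Replace this pair by an EC of $\mathcal A$ that contains $(\sigma,\mathbf y)$. The inserted EC contains both endpoints. After all replacements, the set is therefore still finite, closed under its edges and strongly connected. It is an EC of $\mathcal A$ in which $\tau$ occurs.

*Suppose that $\sigma$ is irreversible.* Let $\mathcal A_i$ be the system in which $\sigma$ keeps only the outcome $o_i$. We claim that $\sigma$ is irreversible in some $\mathcal A_i$.

Otherwise, each $\mathcal A_i$ has an EC $C_i$ for which $Y_i=\{\mathbf y:(\sigma,\mathbf y)\in C_i\}$ is non-empty. Consider the following finite union of translates, as a set of pairs of $\mathcal A$:
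$$C=\bigcup_{i=1}^h\ \ \bigcup_{\mathbf y_j\in Y_j\ (j\ne i)}\Big(C_i+\sum_{j\ne i}\mathbf y_j\Big).$$

The pairs of $C$ that use $\sigma$ are exactly the pairs $(\sigma,\mathbf y_1+\dots+\mathbf y_h)$ with $\mathbf y_j\in Y_j$. For *every* $i$, such a pair lies in one of the translates of $C_i$, so its $o_i$-successor lies in $V(C)$. The successors of any other pair lie in the same translate as that pair. Thus all edges of $C$ end in $V(C)$.

Each translate is strongly connected by edges of $C$, and it contains a configuration of the form $(\ell_\sigma,\mathbf y_1+\dots+\mathbf y_h)$. Two such configurations whose tuples differ only in position $i$ lie in a common translate of $C_i$. Changing one position at a time connects any two of them. So $C$ is an EC of $\mathcal A$ in which $\sigma$ occurs. This contradiction proves the claim.

Choose $i$ as in the claim. By induction, $\mathcal A_i$ has a gauge $\mathbf u$ for which $o_i$ is descending. This is also a gauge for $\mathcal A$. Let $\mathbf u'$ be the gauge that induction gives for $\mathcal A\setminus\{\sigma\}$, and form the concatenation $(\mathbf u,\mathbf u')$.

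Transitions that are descending for $\mathbf u$, including $\sigma$, remain descending. Every other transition is neutral for $\mathbf u$ and inherits its type from $\mathbf u'$. So the concatenation is a gauge for $\mathcal A$. A transition $\tau\neq\sigma$ that is irreversible in $\mathcal A$ is also irreversible in $\mathcal A\setminus\{\sigma\}$, and is therefore descending. This completes the induction.

*Step 4: polynomial size.* Let $\mathbf u$ be the gauge from Step 3. Build a single-outcome system $\mathcal B$ from:

- one descending outcome of each irreversible transition of $\mathcal A$;
- all outcomes of the reversible transitions of $\mathcal A$, together with their inverses.

By Step 1, the members of the second group are neutral for $\mathbf u$. So $\mathbf u$ is a gauge for $\mathcal B$. Applying Step 1 to $\mathcal B$ shows that the members of the first group are irreversible in $\mathcal B$. Those of the second group are reversible in $\mathcal B$.

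Step 2 now gives a gauge for $\mathcal B$ of polynomial bit-size, for which the first group is descending and the second is neutral. This is the required gauge for $\mathcal A$. ∎

## C Proof of Lemma 3

Fix $\ell_0\in V(E)$. We first run the transitions of $E$ from $\ell_0$ while ignoring the guards, and track the *displacement* of the variables from their starting values. Since $J$ receives no noise, the location and the $J$-part of the displacement form a configuration of $E|_J$. Our scheduler depends only on the history of these configurations.

*Steering.* For configurations with locations in $V(E)$, write $c\sim c'$ if they lie in a common EC of $E|_J$. All transitions of $E$ are reversible, and ECs are closed under translation and overlapping union. Hence $\sim$ is a translation-invariant equivalence relation that relates the endpoints of every edge.

If $c\sim c'$, fix an EC that contains both. At each configuration, choose uniformly among the pairs of this EC that are available there. This gives a finite irreducible Markov chain. So the scheduler can move from $c$ to $c'$ in finite expected time while staying in a finite set. We call this a *manoeuvre*.

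By translation invariance, $\Lambda=\{\mathbf y:(\ell_0,\mathbf y)\sim(\ell_0,\mathbf 0)\}$ is a subgroup of $\mathbb Z^J$. Let $\mathbf g_1,\dots,\mathbf g_h$ be a basis of $\Lambda$. The coordinates of $\mathbf y\in\Lambda$ in this basis are linear in $\mathbf y$, and hence are $O(|\mathbf y|)$. Since $E$ is strongly connected, each $\ell\in V(E)$ has a vector $\mathbf y_\ell$ with $(\ell,\mathbf 0)\sim(\ell_0,\mathbf y_\ell)$. Fix the finitely many manoeuvres from $(\ell,\mathbf 0)$ to $(\ell_0,\mathbf y_\ell)$, and from $(\ell_0,\mathbf 0)$ to $(\ell_0,\pm\mathbf g_j)$.

Now let $(\ell,\mathbf y)\sim(\ell_0,\mathbf 0)$. One translated manoeuvre leads to $(\ell_0,\mathbf y+\mathbf y_\ell)$, where $\mathbf y+\mathbf y_\ell\in\Lambda$. Another $O(1+|\mathbf y|)$ translated manoeuvres lead to $(\ell_0,\mathbf 0)$. So there is a constant $\kappa$ such that the scheduler can steer from any such $(\ell,\mathbf y)$ to $(\ell_0,\mathbf 0)$ with two guarantees:

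- the expected number of steps is at most $\kappa(1+|\mathbf y|)$;
- the $J$-displacement surely keeps norm at most $\kappa(1+|\mathbf y|)$.

*One round.* Rescale $f$ and $\boldsymbol\mu$ so that $\sum_\tau f_\tau=1$. A round starts in $(\ell_0,\mathbf 0)$. For $N\ge1$ steps, the scheduler picks among the transitions of $E$ at the current location with probabilities proportional to $f_\tau$. The configuration reached is equivalent to $(\ell_0,\mathbf 0)$. The scheduler then steers back to $(\ell_0,\mathbf 0)$.

In the first phase, the outcomes form a finite irreducible Markov chain. By (2), its stationary distribution gives mass $f_\tau p_o$ to outcome $o$ of $\tau$. Let $\mathbf S_N$ be the sum of the vectors $\mathbf v_o$ over this phase. The ergodic theorem for finite Markov chains and bounded convergence give
$$\mathbb E|\mathbf S_N-N\boldsymbol\mu|=o(N).$$
Since $\boldsymbol\mu$ vanishes on $J$, the steering phase has expected length $o(N)$.

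The conditional expected norm of a single increment is bounded by a constant. So the expected sum of the norms of the increments during steering is also $o(N)$. The noise in the first phase has mean zero. Therefore the expected displacement of a round is $N\boldsymbol\mu+o(N)$. Fix $N$ so large that this vector is positive outside $J$.

*Infinitely many rounds.* Repeat rounds forever. Let $\mathbf G_j$ be the displacement of round $j$, and let $H_j$ be the sum of the norms of its increments. The pairs $(\mathbf G_j,H_j)$ are independent, identically distributed and integrable.

For $i\notin J$, the displacement of variable $i$ during round $j$ is at least
$$\mathbf G_1[i]+\dots+\mathbf G_{j-1}[i]-H_j .$$
By the strong law of large numbers, this quantity divided by $j$ tends a.s. to $\mathbb E[\mathbf G_1[i]]>0$. So the displacement of variable $i$ is a.s. bounded below. The $J$-displacement is bounded by a constant, because $N$ is fixed and every round starts from $(\ell_0,\mathbf 0)$.

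Hence there is an $M\in\mathbb N$ such that, with positive probability, the displacement stays at least $-M\mathbf 1$ forever. On this event, a run from any state $(\ell_0,\mathbf x)$ with $\mathbf x\ge M\mathbf 1$ never violates a guard.

Finally, take a path in the control graph from the initial location to $\ell_0$, and let the scheduler pick its transitions. For a large enough $M'\in\mathbb N$, with positive probability the outcomes of the path are drawn and the displacement along it stays at least $-M'\mathbf 1$. Start from the valuation $(M+M')\mathbf 1$, and switch to the scheduler above at the end of the path. The program then runs forever with positive probability. ∎
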